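# Simultaneous Overfitting and Optimal Generalization Bounds for Regularized Multi-task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many samples are needed to rule out that one function of a regularized multi-task class overfits all $M$ tasks. Zhang, Tao, Hu and Li bounded the probability of this event using a Cartesian product-based entropy number and a synergy condition on the tasks. We ask two questions: 1) how far can their bound be improved? 2) can task relatedness lower the worst-case sample size? Let $d$ be the largest number of points that can be shattered in every task at once. For $M\ge2$ and $d\ge\log_2M$, we prove that the worst-case sample size per task, at small accuracy $\xi$ and confidence $1-\delta$, is
$$\Theta\left(\frac{Md\ln(1/\xi)+\ln(1/\delta)}{\xi^2}\right).$$
Thus the logarithm that chaining removes for one task is necessary for two. The lower bound holds for independent tasks, and also for tasks with nearly the strongest possible synergy. The upper bound needs no relatedness assumption and applies even when every task has infinite VC dimension. It rests on a colorful version of Haussler's packing lemma, which we prove with a Plünnecke inequality for spaces of polynomials.

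## 1 Introduction

In regularized multi-task learning (RMTL), a constraint couples the functions chosen for different tasks. Zhang, Tao, Hu and Li [1] studied it through joint probabilities of the tasks' empirical discrepancies. Their basic estimate [1, Theorem 5.1] concerns the event that all tasks have large discrepancies, and their main theorem applies this estimate to every group of tasks. The estimate measures complexity by the Cartesian product-based uniform entropy number (CPUEN). It also imposes a condition on a measure of task relatedness, the observed discrepancy-dependence measure (ODDM).

Most other analyses average over the tasks. Baxter [2] treated classes of the form $\bigcup_{\mathcal H}\mathcal H^M$ and introduced a multi-task VC dimension $d$ for them, later used in [3]. His sample size for independent tasks has leading term $d\ln(1/\xi)/\xi^2$. Such logarithms are often artifacts of covering arguments. They disappear in single-task learning [4, 5], and Maurer, Pontil and Romera-Paredes [6] avoided them in multi-task representation learning. The multi-task lower bounds of [7, 8] concern adaptation to a target task. We know of no earlier sharp result for the joint event of [1].

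### 1.1 Overview of Main Results

We extend Baxter's dimension to arbitrary regularized classes and obtain the following results.

- **A hard class.** We construct a class of dimension at most $d$ in which, with probability at least $3/4$, one function overfits every task by $\Omega\big(\sqrt{(Md/N)\ln(N/Md)}\big)$ on $N$ samples. The tasks may be independent, or all their ODDMs may be arbitrarily close to the most favorable value $-1$ (Theorem 4.1).
- **A matching upper bound.** We replace CPUEN by a smaller quantity, remove the ODDM condition, and gain a factor $M$ in the exponent (Theorem 4.2). The resulting bound has the optimal order on the hard class, where the CPUEN bound exceeds one for every $N$.
- **Colorful packing and Sauer–Shelah lemmas.** A family that is $\epsilon$-separated in each of the $M$ tasks has at most $(2/\epsilon)^{O(M(d+\log M))}$ members (Theorem 3.1). For the counting version we obtain the asymptotically sharp exponent (Theorem 3.2).

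The first item assumes $d\ge\log_2M$. For smaller $d$, our upper and lower bounds on the sample size differ by a factor $O(\log M)$.

The one-task packing lemma is due to Dudley [9] and Haussler [10]. It does not apply here, because the ordinary VC dimension may be infinite. The colorful VC theory of Keller and Smorodinsky [11] concerns a different notion and assumes finite ordinary VC dimension.

Our proof combines two known tools. The first is the polynomial proof of the Sauer–Shelah lemma [12, 13], recently extended to larger alphabets in [14]. The second is Petridis's proof of Plünnecke's inequality [15], which Lecouvey [16] transferred to vector spaces.

### 1.2 Organization of the Paper

Section 2 states the problem. Section 3 introduces the complexity measures and the combinatorial results. Section 4 gives the lower and upper bounds, and Section 5 concludes. Appendix A develops the algebraic tools, and Appendix B proves the theorems.

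## 2 Problem Setup

### 2.1 Simultaneous Overfitting

Throughout, $M\ge2$ and $[n]=\{1,\dots,n\}$. Let $\mathcal F$ be a nonempty class of vectors $\mathbf f=(f^{[1]},\dots,f^{[M]})$ of loss functions $f^{[m]}:\mathcal Z^{[m]}\to[0,1]$. Let $\mathcal F^{[m]}$ be its projection onto task $m$. As in [1], the regularizer is unrestricted, so $\mathcal F$ can be any subset of a product class. We assume that $\mathcal F$ is countable, only to avoid questions of measurability.

The sample consists of $N$ i.i.d. vectors $(z_i^{[1]},\dots,z_i^{[M]})$ drawn from a joint distribution $P$. The tasks are *independent* if $P$ is a product measure. Write $\mathrm E^{[m]}$ and $\mathrm E_N^{[m]}$ for the expected and empirical risks in task $m$, and put
$$\Delta_N(\mathcal F):=\sup_{\mathbf f\in\mathcal F}\ \min_{m\in[M]}\big|\mathrm E^{[m]}f^{[m]}-\mathrm E_N^{[m]}f^{[m]}\big|.$$
We call the event $\{\Delta_N(\mathcal F)>\xi\}$ *simultaneous overfitting*.

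In [1] the event is written with a component-wise supremum, and the proofs select one function that has a large discrepancy in every component. We follow the proofs. The other reading, which allows a separate function for each task, is the special case of the product class $\prod_m\mathcal F^{[m]}$.

### 2.2 The CPUEN Bound

Let $\mathcal N_1(\mathcal F^{[m]},\epsilon,n)$ be the covering number at radius $\epsilon$ in the normalized empirical $\ell_1$ norm, maximized over samples of size $n$. Take a cover attaining this number for each task, and let $\mathcal N_\times(\mathcal F,\epsilon,n)$ count the products of balls that meet $\mathcal F$. CPUEN is $\ln\mathcal N_\times$. For equal thresholds $\xi$, Theorem 5.1 of [1] states that
$$\Pr\{\Delta_N(\mathcal F)>\xi\}\le 2^{M+2}\,\mathcal N_\times(\mathcal F,\xi/8,2N)\,e^{-N\xi^2/(32M)},\tag{1}$$
under a condition on $N$ and the sum of the ODDMs.

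To define these, put $s^{[m]}=|\mathrm E^{[m]}f^{[m]}-f^{[m]}(z^{[m]})|$. For a nonempty group $\Lambda\subsetneq[M]$, let $\mathcal A$ be the event that $s^{[m]}>\xi$ for all $m\in\Lambda$. Let $\mathcal B$ be the event that $s^{[m]}\le\xi$ for all $m\notin\Lambda$. The ODDM of the group is
$$\phi(\Lambda,\xi):=\sup_{\mathbf f\in\mathcal F}\big(\Pr\{\mathcal A\mid\mathcal B\}-\Pr\{\mathcal A\}\big)\ge-1 .$$
Negative values are interpreted in [1] as synergy.

## 3 Joint Dimension and Slab Covering Numbers

A *test* on a set $H$ is a function $H\to\{0,1\}$. It *separates* two points if it takes different values on them. A list of tests is *shattered* if every pattern of values occurs at some point of $H$.

**Definition 3.1.** Let $X_1,\dots,X_M$ be sets of tests on $H$. Their *joint dimension* is the supremum of the integers $k\ge0$ such that some list with $k$ tests from each $X_m$ is shattered. The joint dimension $d(\mathcal F)$ of a class is obtained by taking $H=\mathcal F$ and letting $X_m$ consist of the tests
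$$\mathbf f\mapsto\mathbf 1\{f^{[m]}(z)>\theta\},\qquad z\in\mathcal Z^{[m]},\ \theta\in[0,1].$$

For a single task, this definition gives the pseudo-dimension. For binary classes $\bigcup_{\mathcal H}\mathcal H^M$, it gives Baxter's dimension.

**Definition 3.2.** Fix a sample of size $n$ for each task. A *slab* of radius $\epsilon$ is a set $\{\mathbf f:\|f^{[m]}-w\|\le\epsilon\}$. Here $m$ is one task, $w:\mathcal Z^{[m]}\to[0,1]$, and $\|\cdot\|$ is the normalized empirical $\ell_1$ norm of that task. The *slab covering number* $\mathcal S(\mathcal F,\epsilon,n)$ is the least number of slabs that cover $\mathcal F$, maximized over the samples.

Different slabs in a cover may use different tasks. Clearly,
$$\mathcal S(\mathcal F,\epsilon,n)\le\min_m\mathcal N_1(\mathcal F^{[m]},\epsilon,n)\le\max_m\mathcal N_1(\mathcal F^{[m]},\epsilon,n)\le\mathcal N_\times(\mathcal F,\epsilon,n).\tag{2}$$

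The following theorem is our main combinatorial result.

**Theorem 3.1 (colorful packing lemma).** *Let $X_1,\dots,X_M$ be sets of tests on a finite set $H$, with joint dimension at most $d$, and let $0<\epsilon\le1$. Assume that each $X_m$ carries a distribution $Q_m$ under which any two distinct points of $H$ are separated with probability at least $\epsilon$. Then*
$$|H|\le(256/\epsilon)^{95Ma},\qquad a:=d+8\lceil\log_2M\rceil .$$
*Consequently, if $d(\mathcal F)\le d$, then $\mathcal S(\mathcal F,\epsilon,n)\le M(256/\epsilon)^{95Ma}$ for every $n$.*

When the number of tests is bounded, the same tools give a more precise exponent.

**Theorem 3.2 (colorful Sauer–Shelah lemma).** *Let $X_1,\dots,X_M$ be sets of at most $n$ tests each on a finite set $H$, with joint dimension at most $d$. Assume that each $X_m$ separates every pair of distinct points. Then, for every integer $b>\log_2M$,*
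$$|H|^{\,1-(\log_2M)/b}\le M\Big(\sum_{i\le d+b}\binom ni\Big)^M .$$

**Remark 3.1.** Taking $b=\lceil\sqrt{d\log_2M}\rceil$ gives $|H|\le(n+1)^{(1+o(1))Md}$ as $d/\log M\to\infty$. This exponent is asymptotically optimal. Indeed, let $H$ consist of the subsets of $[n]$ with fewer than $M(d+1)$ elements, and let every $X_m$ consist of the $n$ membership tests.

## 4 Optimal Generalization Bounds

### 4.1 The Lower Bound

We first describe the idea for two tasks. Split the inputs of task 2 into $L$ equal cells, indexed by the classifiers on $\log_2L$ inputs of task 1. The regularizer lets the second classifier be arbitrary on the cell named by the first classifier, and forces it to be zero elsewhere.

One positive prediction in task 2 reveals the first classifier, so the joint dimension is zero. Yet on random labels, task 1 overfits by about $\sqrt{(\ln L)/N}$ and task 2 by about $1/L$. Taking $L\approx N^{1/3}$ produces the logarithm. The general statement is as follows.

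**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $k=1$, or let $k\ge3$ be an integer with $2^{k-1}\ge M$. There is a class $\mathcal F$ of absolute losses of binary classifiers with $d(\mathcal F)\le k-1$, such that:*

1. *The classifiers available to each task have infinite VC dimension.*
2. *For every $N\ge C_0Mk$, there are independent tasks for which*
$$\Pr\left\{\Delta_N(\mathcal F)>\frac1{28}\sqrt{\frac{Mk}{N}\ln\frac N{Mk}}\right\}\ge\frac34 .\tag{3}$$
3. *For every $N\ge C_0Mk$ and $\eta>0$, inequality (3) also holds for a joint distribution with $\phi(\Lambda,\xi)\le-1+\eta$ for all nonempty $\Lambda\subsetneq[M]$ and all $0<\xi<1/2$.*

### 4.2 The Upper Bound

**Theorem 4.2.** *For every class $\mathcal F$, every joint distribution, every $N\ge1$ and every $0<\xi\le1$,*
$$\Pr\{\Delta_N(\mathcal F)>\xi\}\le4M\,\mathcal S(\mathcal F,\xi/8,2N)\,e^{-N\xi^2/32}.\tag{4}$$
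*In particular, if $d(\mathcal F)\le d$ and $a=d+8\lceil\log_2M\rceil$, then*
$$\Pr\{\Delta_N(\mathcal F)>\xi\}\le4M^2(2048/\xi)^{95Ma}\,e^{-N\xi^2/32}.\tag{5}$$

**Remark 4.1.** By (2), the bound (4) is always at least as strong as (1). For the class of Theorem 4.1, the bound (5) decays exponentially in $N$, whereas (1) is vacuous for all $N$. Indeed, each projection realizes all of $\{0,1\}^{2N}$ on some sample. By Hoeffding's inequality, a ball of radius $1/8$ contains at most a fraction $e^{-N/4}$ of this cube. Hence $\mathcal N_\times(\mathcal F,\xi/8,2N)\ge e^{N/4}$.

### 4.3 Main Result

Let $N^*(M,d,\xi,\delta)$ be the least $N_0$ such that $\Pr\{\Delta_N(\mathcal F)>\xi\}\le\delta$ for all $N\ge N_0$, all classes with $d(\mathcal F)\le d$, and all joint distributions.

**Theorem 4.3.** *There is an absolute constant $\xi_0>0$ such that, for $M\ge2$, $d\ge\log_2M$, $0<\xi\le\xi_0$ and $0<\delta\le1/2$,*
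$$N^*(M,d,\xi,\delta)=\Theta\left(\frac{Md\ln(1/\xi)+\ln(1/\delta)}{\xi^2}\right)$$
*with absolute implied constants. For $0\le d<\log_2M$, the lower bound holds with $1$ in place of $d$, and the upper bound holds with $\log_2M$ in place of $d$.*

*Moreover, a $\{0,1\}$-valued class satisfies $\sup_P\Pr\{\Delta_N(\mathcal F)>\xi\}\to0$ for every $\xi>0$ if and only if $d(\mathcal F)<\infty$.*

*All these statements remain true if only independent tasks are allowed.*

**Remark 4.2.** For a product class, $d(\mathcal F)$ is the smallest pseudo-dimension of a task. Then $O((d+\ln(1/\delta))/\xi^2)$ samples suffice by [4, 5]. The extra factor $M\ln(1/\xi)$ therefore comes from the coupling imposed by the regularizer. By Theorem 4.1, neither independence nor synergy removes it in the worst case.

## 5 Conclusion

We have determined how far the simultaneous bound of [1] can be improved in terms of joint dimension. Products of balls can be replaced by slabs, and the relatedness condition can be dropped. For $d\ge\log_2M$, the resulting sample size is optimal in the number of tasks, the dimension, the accuracy and the confidence. We have not closed the gap of a factor $O(\log M)$ for smaller $d$.

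## Appendix A. Inequalities for Spaces of Polynomials

Let $H$ be a finite set, and give $\mathbb R^H$ the pointwise product. For subspaces $U$ and $V$, let $UV$ be the span of the products $uv$, and let $V^0$ be the constants. For a set $S$ of tests, let $V(S)$ be the span of $1$ and $S$.

### A.1 Degree Reduction and Interpolation

The first lemma is the argument of [12, 13], with degrees counted separately in each task.

**Lemma A.1.** *Assume that $X_1,\dots,X_M$ have joint dimension at most $d$. For $a\ge d$ and $S_m\subseteq X_m$, put*
$$W=\prod_mV(S_m)^a,\qquad W_m=V(S_m)^d\prod_{l\ne m}V(S_l)^a .$$
*Then $W=W_1+\dots+W_M$.*

*Proof.* Clearly $W_m\subseteq W$. Regard the sets $S_m$ as formally disjoint. Since $x^2=x$ for every test, $W$ is spanned by the monomials $x_A=\prod_{x\in A}x$ with $|A\cap S_m|\le a$ for all $m$.

If $|A\cap S_m|\le d$ for some $m$, then $x_A\in W_m$. Otherwise $A$ is not shattered, so some pattern $(\sigma_x)_{x\in A}$ is missing. Then $\prod_{x\in A}(x+\sigma_x-1)$ vanishes on $H$. Expanding this product expresses $x_A$ through monomials $x_{A'}$ with $A'\subsetneq A$. Induction on $|A|$ finishes the proof. ∎

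The second lemma uses the standard halving argument.

**Lemma A.2.** *Let $G\subseteq H$ with $|G|\le2^h$. Assume that every pair of distinct points of $G$ is separated by at least $h$ of the sets of tests $T_1,\dots,T_j$. Then the restriction of $V(T_1)\cdots V(T_j)$ to $G$ is all of $\mathbb R^G$.*

*Proof.* Let $\nu\in\mathbb R^G$ be nonzero, with support $G_0$. We define $G_1,\dots,G_j$ in turn. If some $x\in T_i$ is nonconstant on $G_{i-1}$, choose $v_i\in\{x,1-x\}$ so that $G_i:=G_{i-1}\cap\{v_i=1\}$ has at most half the size of $G_{i-1}$. Otherwise put $v_i=1$ and $G_i=G_{i-1}$. Every $G_i$ is nonempty.

If $G_j$ contained two points, at least $h$ halvings would have occurred, which forces $|G_j|\le1$. Hence $G_j$ is a singleton, and $\nu$ is not orthogonal to $v_1\cdots v_j$. So the restricted space has trivial orthogonal complement. ∎

### A.2 A Plünnecke Inequality for Random Subspaces

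The next proof is that of [15, 16], with expectations inserted.

**Lemma A.3.** *Let $U\ne0$ be a subspace and let $V$ be a random subspace with finitely many possible values. Assume that $\mathbb E\dim(UV)\le K\dim U$. Then there is a nonzero subspace $U'\subseteq U$ such that, for all $j\ge0$ and independent copies $V_1,\dots,V_j$ of $V$,*
$$\mathbb E\dim(U'V_1\cdots V_j)\le K^j\dim U'.$$

*Proof.* The ratio $\mathbb E\dim(U'V)/\dim U'$ takes finitely many values as $U'$ ranges over the nonzero subspaces of $U$. Choose a minimizer $U'$, with ratio $K'\le K$. We claim that every subspace $C$ satisfies
$$\mathbb E\dim(CU'V)\le K'\dim(CU').\tag{6}$$

We use induction on $\dim C$, the case $C=0$ being trivial. Write $C=C'\oplus\mathbb Rc$, and let $Z=\{u\in U':cu\in C'U'\}$. Then
$$\dim(CU')-\dim(C'U')=\dim U'-\dim Z .$$
Multiplication by $c$ maps $U'V$ onto $CU'V/C'U'V$, and its kernel contains $ZV$. By the minimality of $K'$,
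$$\mathbb E\big[\dim(CU'V)-\dim(C'U'V)\big]\le\mathbb E\dim(U'V)-\mathbb E\dim(ZV)\le K'(\dim U'-\dim Z).$$
This proves (6). The lemma follows by applying (6) conditionally with $C=V_1\cdots V_{j-1}$ and iterating. ∎

### A.3 An Expansion Inequality

A space of functions with small supports need not grow under multiplication. We therefore use a dimension that ignores small sets. For real $r\ge0$, put
$$\rho_r(U):=\min_{B\subseteq H,\ |B|\le r}\dim(\mathbf 1_{H\setminus B}\,U).$$
This quantity is nondecreasing in $U$ and nonincreasing in $r$. Taking the union of the minimizing sets gives
$$\rho_{Mr}(U_1+\dots+U_M)\le\sum_m\rho_r(U_m).\tag{7}$$

**Lemma A.4.** *Let $Q$ be a distribution on a set $X$ of tests, under which any two distinct points of $H$ are separated with probability at least $\epsilon$. Put $t=\lceil4/\epsilon\rceil$. If $\rho_r(U)\ge\kappa>0$ and $r\ge14\lceil\kappa\rceil^3$, then there is a set $T\subseteq X$ with $|T|\le t$ such that*
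$$\rho_{r/40}\big(UV(T)\big)\ge2^{1/4}\kappa .$$

*Proof.* Suppose not. For each such $T$, choose $B_T\subseteq H$ with $|B_T|\le r/40$ such that
$$\dim\big(U\widetilde V(T)\big)<2^{1/4}\kappa,\qquad\text{where }\widetilde V(T):=\mathbf 1_{H\setminus B_T}V(T).$$
Let $T$ consist of $t$ independent draws from $Q$. Let $B$ be the set of points that lie in $B_T$ with probability greater than $1/20$. Then $|B|\le20\,\mathbb E|B_T|\le r/2$.

*Step 1: a subspace that grows slowly.* Put $s=\lceil\kappa\rceil$. For every set of at most $r$ points, the functions in $U$ supported on that set form a subspace of codimension at least $s$ in $U$. There are finitely many such subspaces, so a generic $s$-dimensional subspace $U_0\subseteq U$ meets each of them only in $0$. Thus every nonzero function in $U_0$ has more than $r$ points in its support.

Since $\mathbb E\dim(U_0\widetilde V(T))\le2^{1/4}\dim U_0$, Lemma A.3 gives a nonzero $U'\subseteq U_0$ with
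$$\mathbb E\dim\big(U'\widetilde V(T_1)\cdots\widetilde V(T_j)\big)\le2^{j/4}s\tag{8}$$
for all $j$, where the $T_i$ are independent copies of $T$.

*Step 2: separation forces faster growth.* Fix a nonzero $u\in U'$ and put $h=\lfloor\log_2(r/2)\rfloor\ge1$. Choose a set $G\subseteq\operatorname{supp}(u)\setminus B$ of size $2^h$. Draw $T_1,\dots,T_{2h}$ and put $G^*=G\setminus\bigcup_iB_{T_i}$. Then
$$\mathbb E|G^*|\ge2^h(19/20)^{2h}\ge1.8^h .$$

Call the draw *bad* if some pair of distinct points of $G$ is separated by fewer than $h$ of the sets $T_i$. One set fails to separate a given pair with probability at most $(1-\epsilon)^t\le e^{-4}$. Therefore
$$\Pr\{\text{bad}\}\le4^h\binom{2h}{h}e^{-4h}\le(16/e^4)^h\le0.3^h .$$

Suppose that the draw is not bad. Since $u$ vanishes nowhere on $G^*$, Lemma A.2 shows that $u\widetilde V(T_1)\cdots\widetilde V(T_{2h})$ restricts onto $\mathbb R^{G^*}$. Hence (8) gives
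$$2^{h/2}s\ge\mathbb E|G^*|-2^h\Pr\{\text{bad}\}\ge1.8^h-0.6^h\ge\tfrac23\,1.8^h>\tfrac23\,2^{5h/6}.$$
Thus $2^h<(3s/2)^3$, and so $r<4\cdot2^h<14s^3$. This contradicts the hypothesis. ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 3.1

We alternate Lemma A.1, which lowers the degree in one task, with Lemma A.4, which spends the freed degree to gain dimension.

Put $\beta=\lceil\log_2M\rceil$, $q=2^\beta\ge M$ and $t=\lceil4/\epsilon\rceil$, so that $a=d+8\beta$. Let $I$ be the least integer with
$$y:=\frac{\beta I}{Ma}\ge2\log_2(32t).$$
Then $y\le2\log_2(32t)+1$. Put $r_i=14q^{47I-44i}$, and suppose for a contradiction that $|H|>r_0$.

We claim that for each $0\le i\le I$ there are sets $S_m\subseteq X_m$ such that $W=\prod_mV(S_m)^a$ satisfies
$$\sum_m|S_m|\le8\beta ti,\qquad\rho_{r_i}(W)\ge q^i .\tag{9}$$
For $i=0$, take all $S_m$ empty. Then $W$ consists of the constants, and $\rho_{r_0}(W)=1$ because $|H|>r_0$.

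Assume (9) for some $i<I$. By Lemma A.1 and (7), there is a task $m$ with $\rho_{r_i/q}(W_m)\ge q^{i-1}$. Starting from $W_m$ and $\kappa=q^{i-1}$, apply Lemma A.4 with $Q_m$ a total of $8\beta$ times.

Each application is legitimate. Indeed, $\kappa$ stays at most $q^I$. Since $40^8<2^{43}$, the parameter $r$ stays at least $r_iq^{-44}=r_{i+1}\ge14q^{3I}$. We obtain sets $T_1,\dots,T_{8\beta}\subseteq X_m$, each of size at most $t$, with
$$\rho_{r_{i+1}}\big(W_mV(T_1)\cdots V(T_{8\beta})\big)\ge2^{2\beta}q^{i-1}=q^{i+1}.$$
Add these tests to $S_m$. Since $d+8\beta=a$, the new space $W$ contains the displayed product. This proves (9) for $i+1$.

At $i=I$, the space $W$ is spanned by squarefree monomials of degree at most $Ma$ in at most $8\beta tI=8tyMa$ tests. Therefore
$$2^{yMa}=q^I\le\dim W\le(8ety)^{Ma}.$$
However, $2^{y/2}\ge32t$, and $2^{y/2}\ge y$ because $y\ge14$. So $2^y\ge32ty>8ety$, a contradiction.

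Since $t\le5/\epsilon$, we have $2^y\le2(160/\epsilon)^2\le(256/\epsilon)^2$. We conclude that
$$|H|\le r_0=14\cdot2^{47yMa}\le(256/\epsilon)^{95Ma}.$$

For the last assertion, fix the samples. Let $H\subseteq\mathcal F$ be a finite family whose members are pairwise at distance at least $\epsilon$ in every task. Draw $z$ uniformly from the sample of task $m$, and draw $\theta$ uniformly from $[0,1]$. The test $\mathbf 1\{f^{[m]}(z)>\theta\}$ separates two functions with probability equal to their distance in task $m$. The bound on $|H|$ therefore applies.

Take such a family $H$ of maximum size. Every member of $\mathcal F$ is then within $\epsilon$ of some member of $H$ in some task. So $M|H|$ slabs cover $\mathcal F$. ∎

### B.2 Proof of Theorem 3.2

Put $\gamma=1-(\log_2M)/b$ and $W=\prod_mV(X_m)^{d+b}$. Since $\dim W\le\big(\sum_{i\le d+b}\binom ni\big)^M$, it suffices to prove $|H|^\gamma\le M\dim W$. We use induction on $|H|$, the empty case being trivial.

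By Lemma A.1, some task $m$ satisfies
$$\dim\big(W_mV(X_m)^b\big)=\dim W\le M\dim W_m .$$
Lemma A.3 gives a nonzero $U'\subseteq W_m$ with $\dim(U'V(X_m)^{bj})\le M^j\dim U'$ for all $j$.

Let $G$ be the union of the supports of the functions in $U'$, and take $j=\lceil(\log_2|G|)/b\rceil$. By Lemma A.2, the space $U'V(X_m)^{bj}$ has dimension $|G|$. Hence $|G|\le M|G|^{1-\gamma}\dim U'$, that is, $|G|^\gamma\le M\dim U'$.

Restriction to $H\setminus G$ annihilates $U'$. The induction hypothesis therefore gives $|H\setminus G|^\gamma\le M(\dim W-\dim U')$. Adding the two bounds and using $|H|^\gamma\le|G|^\gamma+|H\setminus G|^\gamma$ finishes the proof. ∎

### B.3 Proof of Theorem 4.1

For an even integer $\ell\ge4$, put
$$L=2^\ell,\qquad p=(M-1)k\ell/2,\qquad n=MkL^3 .$$

**Lemma B.1.** *There are sets $Y_{g,m}\subseteq[n]$ of size $n/L$, indexed by $g\in\{0,1\}^p$ and $2\le m\le M$, with the following property. For any $k$-element sets $S_2,\dots,S_M\subseteq[n]$, fewer than $2^k$ strings $g$ satisfy $S_m\subseteq Y_{g,m}$ for all $m$.*

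*Proof.* For $k=1$, partition $[n]$ into $L$ equal cells. Cut $g$ into $M-1$ words of $\ell/2$ bits, one for each $m$, and let the word for $m$ select the cell $Y_{g,m}$ injectively. Then at most one string is compatible with $S_2,\dots,S_M$.

For $k\ge3$, choose the sets independently and uniformly among the sets of size $n/L$. Each contains a given $k$-element set with probability at most $L^{-k}$. Take a union bound over $S_2,\dots,S_M$ and over all collections of $2^k$ strings. The property fails with probability less than
$$n^{(M-1)k}\big(2^pL^{-(M-1)k}\big)^{2^k}=\big(nL^{-2^{k-1}}\big)^{(M-1)k}.$$
This is at most $1$, because $Mk\le4^{k-1}\le16^{k-2}\le L^{2^{k-1}-3}$. ∎

*The class.* Give task 1 the inputs $[p]$, and give each other task the inputs $[n]$. Let $\mathcal G_\ell$ consist of the vectors of classifiers
$$(g,\mathbf 1_{A_2},\dots,\mathbf 1_{A_M}),\qquad g\in\{0,1\}^p,\quad A_m\subseteq Y_{g,m}.$$
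Place the classes $\mathcal G_\ell$ on disjoint sets of inputs, extend their classifiers by zero, and let $\mathcal G$ be their union. Let $\mathcal F$ be the loss class of $\mathcal G$ under the absolute loss, with labels in $\{0,\frac12,1\}$. Task 1 shatters $p$ inputs and every other task shatters $n/L$ inputs. Both numbers are unbounded in $\ell$, which proves assertion 1.

*The joint dimension.* A nonconstant test of $\mathcal F$ is the prediction at one input, or its complement. So if $d(\mathcal F)\ge k$, then $\mathcal G$ jointly shatters sets $S_1,\dots,S_M$ of $k$ inputs each. The all-ones pattern shows that all these inputs belong to the same $\ell$.

Consider the $2^k$ patterns that equal one on $S_2,\dots,S_M$. They must be realized in $\mathcal G_\ell$, by $2^k$ different strings $g$ with $S_m\subseteq Y_{g,m}$ for all $m\ge2$. This contradicts Lemma B.1. Hence $d(\mathcal F)\le k-1$.

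*The distribution.* Put $R=N/(Mk)\ge C_0$, and let $\ell$ be the least even integer with $L^3\ge R$. Then $L^3<64R$. For large $C_0$, we have $\ell\ge4$ and $p\le N\le n$. Independently in each task, draw a uniform input from those of $\mathcal G_\ell$ and an independent uniform label in $\{0,1\}$. Every classifier has expected risk $1/2$.

We use the following case of McDiarmid's inequality [17]. If changing one of $N$ independent examples changes a statistic $J$ by at most $2$, then for $u>0$,
$$\Pr\{J\le\mathbb EJ-u\}\le e^{-u^2/(2N)}.\tag{10}$$

*Task 1.* For $x\in[p]$, let $D_x$ be the number of examples $(x,1)$ minus the number of examples $(x,0)$. With $v=N/p\ge1$, we have $\mathbb ED_x^2=v$ and $\mathbb ED_x^4\le v+3v^2\le4v^2$. Hölder's inequality gives
$$\mathbb E|D_x|\ge\frac{(\mathbb ED_x^2)^{3/2}}{(\mathbb ED_x^4)^{1/2}}\ge\frac{\sqrt v}{2}.$$
By (10), we have $\sum_x|D_x|>\sqrt{Np}/4$ except with probability $e^{-p/32}$.

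Let $g$ be the majority label at each input, with ties broken by a fixed rule. Its empirical risk is $\frac12-\frac1{2N}\sum_x|D_x|$. On the preceding event, its discrepancy exceeds $\frac18\sqrt{p/N}$.

*The other tasks.* Condition on the sample of task 1, which fixes $g$. For $m\ge2$, let $J_m$ count the inputs in $Y_{g,m}$ that occur exactly once in the sample of task $m$. Since $N\le n$,
$$\mathbb EJ_m=\frac NL\Big(1-\frac1n\Big)^{N-1}\ge\frac N{3L}.$$
By (10), we have $J_m>N/(6L)$ except with probability $e^{-N/(72L^2)}\le e^{-ML/4608}$.

Split these $J_m$ inputs into sets $A^0$ and $A^1$ according to their labels. The classifier $\mathbf 1_{A^1}$ is correct on all of them, and $\mathbf 1_{A^0}$ is wrong on all of them. The two agree elsewhere, so their empirical risks differ by $J_m/N$. One of them therefore has discrepancy greater than $1/(12L)$. We choose it for task $m$. Together with $g$, these choices form a member of $\mathcal G_\ell$.

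*Assertion 2.* We have
$$\frac{\log_2R}{12R}\le\frac{\ell}{4R}\le\frac pN\le\frac{\ell}{2R}\le\frac{32\ell}{L^3}.$$
For large $C_0$, it follows that
$$\frac1{12L}\ge\frac18\sqrt{\frac pN}\ge\frac1{28}\sqrt{\frac{\ln R}{R}}.$$
The total failure probability is at most $e^{-\ell/64}+Me^{-ML/4608}$. For a large absolute constant $C_0$, this is at most $0.1$ for all $M$. So the event in (3) has probability at least $0.9$.

*Assertion 3.* Decrease $\eta$ until $0<\eta<1$ and $(1-\eta)^N\ge0.9$. Modify the distribution so that, with probability $\eta$, all $M$ labels of a sample vector are replaced by $1/2$. All expected risks remain $1/2$.

For every $\mathbf f$, all $s^{[m]}$ equal $0$ when the replacement occurs, and all equal $1/2$ otherwise. Hence $\Pr\{\mathcal A\mid\mathcal B\}=0$ and $\Pr\{\mathcal A\}=1-\eta$, so $\phi(\Lambda,\xi)=-1+\eta$. Conditionally on no replacement, the sample has its earlier distribution. The event in (3) therefore has probability at least $0.9^2>3/4$. ∎

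### B.4 Proof of Theorem 4.2

We use the classical symmetrization argument, as [1] does. If $4Me^{-N\xi^2/2}>1$, then (4) is trivial, so assume otherwise.

Fix a function $\mathbf f$ and draw an independent ghost sample $(\tilde z_i^{[m]})$. By Hoeffding's inequality and a union bound, the ghost discrepancies of $\mathbf f$ are at most $\xi/2$ in all tasks with probability at least $1-2Me^{-N\xi^2/2}\ge1/2$. Apply this conditionally to a function that witnesses $\Delta_N(\mathcal F)>\xi$.

Exchanging the whole $i$-th sample vector with its ghost preserves the joint distribution. Hence, with independent uniform signs $\sigma_i$ shared by all tasks,
$$\Pr\{\Delta_N(\mathcal F)>\xi\}\le2\Pr\Big\{\exists\,\mathbf f\ \forall m:\ \Big|\frac1N\sum_i\sigma_i\big(f^{[m]}(\tilde z_i^{[m]})-f^{[m]}(z_i^{[m]})\big)\Big|>\frac\xi2\Big\}.$$

Condition on the double sample, and cover $\mathcal F$ by at most $\mathcal S(\mathcal F,\xi/8,2N)$ slabs of radius $\xi/8$. If a witness lies in the slab with task $m$ and center $w$, then
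$$\Big|\frac1N\sum_i\sigma_i\big(w(\tilde z_i^{[m]})-w(z_i^{[m]})\big)\Big|>\frac\xi4 .$$
By Hoeffding's inequality, this has probability at most $2e^{-N\xi^2/32}$. A union bound over the slabs proves (4), and Theorem 3.1 then gives (5). ∎

### B.5 Proof of Theorem 4.3

The upper bounds, and convergence for classes of finite joint dimension, follow from (5). All the lower bounds below use independent tasks.

*The complexity term.* Take $k=d+1$ if $d\ge\max\{2,\log_2M\}$, and take $k=1$ otherwise. Put $R=\lfloor\ln(1/\xi)/(28\xi)^2\rfloor$. For small $\xi_0$, we have $R\ge\max\{C_0,1/\xi\}$, and hence $\frac1{28}\sqrt{(\ln R)/R}\ge\xi$. Theorem 4.1 gives
$$N^*>MkR=\Omega\big(Mk\ln(1/\xi)/\xi^2\big).$$

*The confidence term.* Consider a product class with a single function in task 1, whose loss is a fair bit. In every other task, allow all binary functions on $[2N]$ and use the uniform distribution. The joint dimension is zero. In each task $m\ge2$, the indicator of the unsampled points has discrepancy at least $1/2$.

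For even $N$ and integers $0\le u\le N/8$, it is known [18, Proposition 7.3.2] that
$$\Pr\{\mathrm{Bin}(N,\tfrac12)\ge N/2+u\}\ge\tfrac1{15}e^{-16u^2/N}.$$
Let $\xi\le1/16$, let $N\ge1/\xi$ be even, and take $u=\lfloor N\xi\rfloor+1\le2N\xi$. Then
$$\Pr\{\Delta_N(\mathcal F)>\xi\}\ge\tfrac1{15}e^{-64N\xi^2}.$$
For $\delta\le1/225$ and small $\xi_0$, this gives $N^*=\Omega(\ln(1/\delta)/\xi^2)$. For larger $\delta$, the complexity term dominates. The maximum of the two lower bounds is at least half their sum.

*Infinite joint dimension.* Let $\mathcal F$ be binary with $d(\mathcal F)=\infty$. For any $N$, take jointly shattered sets of $2N$ points in each task, with independent uniform distributions. Some member of $\mathcal F$ equals zero on all sampled points and one on all the other chosen points. Hence $\Delta_N(\mathcal F)\ge1/2$ with probability one. ∎
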